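# MINIMAX RISK OF ISOTONIC INVERSE ESTIMATORS FOR DECONVOLUTION WITHOUT SMOOTHNESS OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

A distribution function is estimated at a point from data with additive noise of known density. For every noise density and every sample size, an estimator of convex minorant type is shown to be minimax up to an absolute constant, simultaneously over any given nested family of classes defined by concave moduli of continuity at that point. Adaptation to a Hölder exponent in $(0,1]$ therefore never costs a logarithmic factor. For every decreasing noise density on the half line, bounded or not, the explicit isotonic inverse estimator is minimax up to an absolute constant over all Lipschitz classes, and the order of its risk is computed from the characteristic function. If the noise density is also convex, this estimator is minimax up to an absolute constant for all concave moduli at once.

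*Key words and phrases.* Adaptation, convex minorant, deconvolution, minimax risk, subordinator.

**1. Introduction.** A quantity of interest can often be recorded only after a random error or delay has been added to it. The law of this error is dictated by the application. Its density may be unbounded or have many jumps, and its characteristic function may have zeros. Optimality theory has mostly been developed for one regular family of error laws at a time. This paper gives optimality results whose constants do not depend on the error law.

To be precise, we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have an unknown distribution function $F$ on $\mathbb R$. The $Y_i$ have a known density $k$, the *kernel*, with distribution function $K$ and characteristic function $\varphi$. Thus $Z_i$ has density $g=k*dF$. We wish to estimate $F(x_0)$.

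A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge1$ for large $t$. Put
$$\mathcal F(\omega)=\{F:\ P(|X-x_0|\le t)\le\omega(t)\text{ for all }t\ge0\}.$$
The Hölder classes correspond to $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$, and the Lipschitz classes to $\alpha=1$. Atoms away from $x_0$ and arbitrary tails are allowed. Writing $\|\xi\|=(E\xi^2)^{1/2}$, we define the maximal risk of an estimator $\hat\theta$ and the minimax risk by
$$R(\hat\theta,\omega)=\sup_{F\in\mathcal F(\omega)}\|\hat\theta-F(x_0)\|,\qquad R_n(\omega)=\inf_{\hat\theta}R(\hat\theta,\omega).$$

Van Es, Jongbloed and van Zuijlen (1998) introduced the *isotonic inverse estimator* $\tilde F_n$, the slope of the convex minorant of an unbiased estimator of a primitive of $F$. For kernels on $[0,\infty)$ that jump at zero and are smooth elsewhere, they proved a cube root limit law. They observed that its variance matches a minimax lower bound of van Es (1991) up to a universal constant, and took this as evidence of efficiency. Anevski (2026) gives limit laws for dependent data. Groeneboom and Jongbloed (1995) use the same kind of estimator in Wicksell's problem, where the kernel has an inverse square root singularity. These results leave open how far the success of the method depends on the special form of the kernel.

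We show that it depends on it very little. Section 2 recalls $\tilde F_n$ and introduces a version $\hat F_n$ for arbitrary kernels, in which an integral equation is replaced by integral inequalities. Section 3 solves both. Section 4 contains the following results, in which $c$ and $C$ are positive absolute constants and $n\ge1$ is arbitrary.

For *every* density $k$ on $\mathbb R$, the estimator $\hat F_n(x_0)$ can be chosen to be minimax up to the factor $C$ over all members of any given nested family of classes $\mathcal F(\omega)$ (Theorem 1). In particular, one estimator satisfies
$$R(\hat F_n(x_0),Lt^\alpha)\le C\max(L,1/L)\,R_n(Lt^\alpha),\qquad 0<\alpha\le1,\ L>0.$$
For every *decreasing* density $k$ on $(0,\infty)$, the original estimator, which has no tuning parameter, satisfies
$$c\min(1,Lh_n)\le R_n(Lt)\le R(\tilde F_n(x_0),Lt)\le C\min(1,Lh_n)$$
for all $L>0$ (Theorem 3). Here $h_n$ solves
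$$nL^2h^2=\int_0^{1/h}\frac{\lambda\,d\xi}{\lambda^2+\xi^2|\varphi(\xi)|^2},\qquad\lambda=LK(1/L).$$
For these kernels $\tilde F_n$ also obeys a bound of optimal order that requires no assumption on $F$ (Theorem 2). If $k$ is moreover *convex*, then $R(\tilde F_n(x_0),\omega)\le CR_n(\omega)$ for all moduli $\omega$ at once (Theorem 4).

Rates for Fourier-type estimators of $F(x_0)$ were obtained by Fan (1991), Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011). Söhl and Trabs (2012) treat the root-$n$ case. These papers also cover smoother $F$, which we do not. They assume regular decay of $\varphi$, and adaptation by the method of Lepskii (1990) generally loses a logarithmic factor. That monotonicity can remove this factor is known for direct observations; see Kang and Low (2002) and Cator (2011).

For a single convex class, nearly minimax estimators of linear functionals go back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009), whose duality argument we use in Lemma 3. Cai and Low (2005) showed in Gaussian models that the cost of adaptation is governed by a modulus of continuity between classes. The new fact behind Theorem 1 is Lemma 2: in every deconvolution problem, this modulus is no larger in order than the modulus within the smaller class.

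**2. Two isotonic inverse estimators.** Suppose first that $k$ vanishes on $(-\infty,0)$ and that a function $p$, also vanishing there, solves
$$\int_0^xp(x-y)k(y)\,dy=x,\qquad x\ge0.\tag{1}$$
Put $H_n(x)=n^{-1}\sum_{i}p(x-Z_i)$, and let $\tilde F_n$ be the right derivative of the convex minorant of $H_n$ on $\mathbb R$. For positive observations this is the estimator $\tilde F_n^\infty$ of van Es, Jongbloed and van Zuijlen (1998).

We use $\tilde F_n$ only for decreasing $k$. Lemma 4 shows that $p$ can then be taken nondecreasing and left continuous, with $\limsup_{x\to\infty}p(x)/x\le1$. Hence $\tilde F_n$ is a nondecreasing function with values in $[0,1]$. The same lemma gives, for every $F$ on $\mathbb R$,
$$E\big(H_n(v)-H_n(u)\big)=\int_u^vF(x)\,dx.\tag{2}$$

For a general kernel there is no such $p$. However, (2) says that difference quotients of $H_n$ to the right of $x_0$ overestimate $F(x_0)$ on average, and that those to the left underestimate it. This feature can be retained. Let $I$ be a finite set of integers. For $j\in I$, let $p^\pm=p_j^\pm$ satisfy
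$$\int p^-(x+y)k(y)\,dy\le1\{x\le x_0\}\le\int p^+(x+y)k(y)\,dy,\qquad x\in\mathbb R.\tag{3}$$
Put $M_j^\pm=n^{-1}\sum_ip_j^\pm(Z_i)$ and
$$\hat F_n(x_0)=\max_{i\in I}\min_{j\in I}\frac{4^iM_i^-+4^jM_j^+}{4^i+4^j}.\tag{4}$$
This is the slope at zero of the convex minorant of the points $(\pm4^j,\pm4^jM_j^\pm)$. We shall choose $p_j^\pm$ so that $M_j^\pm$ is unlikely to fall on the wrong side of $F(x_0)$ by much more than $2^{-j}$.

By translation we take $x_0=0$ from now on. The absolute constants $c$ and $C$ may change from line to line, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$.

**3. The integral inequalities and the integral equation.** We begin with (3), for an arbitrary density $k$. For distribution functions $F_1,F_2$, write $g_i=k*dF_i$ and
$$D=D(g_1,g_2)=\int\frac{(g_1-g_2)^2}{g_1+g_2}.$$
This divergence is jointly convex and translation invariant, and $\int(\sqrt{g_1}-\sqrt{g_2})^2\le D\le2$. The total variation distance between the laws of the two samples is therefore at most $\sqrt{nD}$. Le Cam's two-point inequality gives, for every estimator $\hat\theta$,
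$$\max_{i=1,2}E_{F_i}|\hat\theta-F_i(0)|\ge\tfrac14|F_1(0)-F_2(0)|\qquad\text{if }nD\le\tfrac14.\tag{5}$$

LEMMA 1. *If $A\ge1$ and $F_1,F_2\in\mathcal F(A\omega)$, then*
$$|F_1(0)-F_2(0)|\le4R_n(\omega)(A+4nD).$$

PROOF. Choose $N$ with $\omega(N)\ge1$, let $\delta_N$ be the point mass at $N$, and put $\varepsilon=(A+4nD)^{-1}$. The mixtures $\varepsilon F_i+(1-\varepsilon)\delta_N$ belong to $\mathcal F(\omega)$. Their divergence is at most $\varepsilon D\le1/(4n)$, so (5) applies. □

The next lemma removes the restriction on one of the two distributions.

LEMMA 2. *If $F_1\in\mathcal F(\omega)$ and $F_2$ is any distribution function, then*
$$|F_1(0)-F_2(0)|\le R_n(\omega)(360+80nD).$$

PROOF. Let
$$s=\sup\{t\ge0:\ P_{F_2}(|X|\le t)\ge3\omega(t)\}<\infty.$$
If $s=0$, then $F_2\in\mathcal F(3\omega)$ and Lemma 1 applies. Suppose $s>0$. Then $P_{F_2}(|X|\le s)\ge3\omega(s)$, while $P_{F_i}(|X|\le t)\le3\omega(t)$ for $t>s$ and $i=1,2$.

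Let $\Theta$ be uniform on $[s,2s]$ and independent of $X$. Let $F_i^\pm$ be the distribution function of $X\mp\Theta$ when $X\sim F_i$. For $t\le s$, concavity of $\omega$ gives
$$P_{F_i}(|X\mp\Theta|\le t)\le\frac{2t}{s}P_{F_i}(|X|\le3s)\le18\frac ts\,\omega(s)\le18\omega(t).$$
For $t>s$ this probability is at most $P_{F_i}(|X|\le3t)\le9\omega(t)$. Hence $F_i^\pm\in\mathcal F(18\omega)$.

Adding $\mp\Theta$ to $X$ also adds it to $Z$, which does not increase $D$. By Lemma 1,
$$|F_1^\pm(0)-F_2^\pm(0)|\le\delta:=4R_n(\omega)(18+4nD).$$
Now $F_i^+(0)-F_i^-(0)=P_{F_i}(-\Theta<X\le\Theta)$. This is at least $3\omega(s)$ for $i=2$, and at most $\omega(2s)\le2\omega(s)$ for $i=1$. It follows that $\omega(s)\le2\delta$. Since $F_i^-(0)\le F_i(0)\le F_i^+(0)$, we obtain
$$|F_1(0)-F_2(0)|\le\delta+2\omega(s)\le5\delta.\qquad\square$$

A nonempty set $\Omega$ of moduli is called *nested* if the classes $\mathcal F(\omega)$, $\omega\in\Omega$, are totally ordered by inclusion.

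LEMMA 3. *Let $\Omega$ be nested, and let $r>0$ satisfy $360R_n(\omega)\le r$ for all $\omega\in\Omega$. There are bounded Borel solutions $p^\pm$ of (3) whose sample means $M^\pm$ have the following properties for all $u\ge0$. For every $F$,*
$$P\big(\pm(M^\pm-F(0))<-ur\big)\le e^{-u}.\tag{6}$$
*For every $\omega\in\Omega$, $A\ge1$ and $F\in\mathcal F(A\omega)$,*
$$P\big(\pm(M^\pm-F(0))>(A+u)r\big)\le e^{-u}.\tag{7}$$

PROOF. The set $\mathcal C=\bigcup_{\omega\in\Omega}\mathcal F(\omega)$ is convex. For $F_1\in\mathcal C$, arbitrary $F_2$ and $\psi$ in the unit ball of $L^\infty(\mathbb R)$, put
$$\Gamma(\psi;F_1,F_2)=F_2(0)-F_1(0)+nr\int\big\{(\psi+\psi^2)g_1-(\psi-\psi^2)g_2\big\}.$$
For $\psi=(g_2-g_1)/(2(g_1+g_2))$ the integral equals $-D/4$. Hence $\min_\psi\Gamma\le r$ by Lemma 2.

The function $\Gamma$ is affine in $(F_1,F_2)$. In $\psi$ it is convex and weak-star lower semicontinuous on a weak-star compact convex set. Under these conditions the minimum and the supremum can be interchanged [K. Fan (1953)]. Thus one $\psi$ satisfies $\Gamma\le r$ for all pairs. Set
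$$b=\sup_{F}\Big\{F(0)-nr\int(\psi-\psi^2)g\Big\},\qquad B(F)=b+nr\int(\psi+\psi^2)g-F(0).$$
Then $B$ is affine, nonnegative for all $F$, and at most $r$ on $\mathcal C$. If $F\in\mathcal F(A\omega)$ and $\omega(N)\ge1$, then $A^{-1}F+(1-A^{-1})\delta_N\in\mathcal C$. Consequently $B(F)\le Ar$.

Let $p^+=b+nr\psi$. Taking point masses in the definition of $b$ gives the right half of (3). Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{(F(0)-M^+)/r}\le1,\qquad Ee^{(M^+-F(0))/r}\le e^{B(F)/r}.$$
Markov's inequality gives (6) and (7) for $M^+$. The same argument, applied to the functional $-F(0)$, produces $-p^-$. □

We turn to equation (1), for which we use two conditions.

CONDITION 1. The density $k$ vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$.

CONDITION 2. Condition 1 holds, and $|\varphi(\xi)|\ge\gamma K(1/\xi)$ for some $\gamma\in(0,1]$ and all $\xi>0$.

Assume Condition 1 and take $k$ right continuous. Then $K$ is concave on $[0,\infty)$. The formula $\Pi(x,\infty)=k(x)$ defines a measure on $(0,\infty)$ with $\int(y\wedge t)\,\Pi(dy)=K(t)$. Let $S$ be a subordinator without drift and with Lévy measure $\Pi$, independent of $Y\sim k$; see Bertoin (1996), Chapter III. Its Laplace exponent is
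$$\Phi(s)=\int(1-e^{-sy})\,\Pi(dy)=sEe^{-sY}.$$
In particular, for $\xi\in\mathbb R$ and $t>0$,
$$\operatorname{Re}\Phi(i\xi)\ge0,\qquad|\xi\varphi(\xi)|=|\Phi(i\xi)|\le K(t)\max(2/t,|\xi|).\tag{8}$$

The potential measure $U(B)=E\int_0^\infty1\{S_t\in B\}\,dt$ has Laplace transform $1/\Phi$. Define
$$p(x)=U[0,x),\qquad U_z(B)=U(B-z),\qquad w_h(r)=h^{-2}E\big(U_Y[r,r+h)\big)^2.$$
Let $\Lambda_y(B)=\int_0^\infty1\{y+Y+S_t\in B\}\,dt$, so that $U_{y+Y}=E(\Lambda_y\mid Y)$.

For bounded $k$, the link between (1) and renewal theory is noted in Remark 1 of van Es, Jongbloed and van Zuijlen (1998). Part (iii) below is the known stationarity of a delayed subordinator [van Harn and Steutel (1995)].

LEMMA 4. *Under Condition 1 the following hold for $r\ge0$ and $h>0$.*

(i) *$EU_Y$ is Lebesgue measure on $[0,\infty)$. Hence (1) and (2) hold.*

(ii) *$p(r)\le(r+h)/K(h)$, and $U[x,x+h)\le p(h)\le2h/K(h)$ for all $x$.*

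(iii) *The restriction of $\Lambda_0$ to $[r,\infty)$ is distributed as $\Lambda_r$. There is a variable $Y^{(r)}\sim k$ such that $U_Y(B)=E(U_{r+Y^{(r)}}(B)\mid Y)$ for all Borel sets $B\subset[r,\infty)$.*

(iv) *$E(\Lambda_0[r,r+h))^2\le4h^2/K(h)$.*

(v) *$w_h$ is nonincreasing on $[0,\infty)$, and $1/K(r+h)\le w_h(r)\le2/K(h)$.*

PROOF. The Laplace transform of $EU_Y$ is $1/s$, which proves (i). It follows that $r+h=Ep(r+h-Y)\ge K(h)p(r)$. The rest of (ii) follows from the strong Markov property at the first entrance of $S$ into $[x,\infty)$.

Let $r+Y^{(r)}$ be the position of $Y+S$ at its first entrance into $[r,\infty)$. The restriction of $\Lambda_0$ to $[r,\infty)$ is the occupation measure of $r+Y^{(r)}+S'$, where $S'$ is a copy of $S$ independent of $(Y,Y^{(r)})$. By (i), $EU_{Y^{(r)}}$ is therefore Lebesgue measure on $[0,\infty)$. Taking Laplace transforms shows that $Y^{(r)}\sim k$. This proves (iii).

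For $B=[r,r+h)$, the Markov property gives
$$E\Lambda_0(B)^2=2E\int_BU_z(B)\,\Lambda_0(dz)\le2hp(h),$$
which proves (iv). Monotonicity of $w_h$ follows from (iii) and Jensen's inequality. Finally, $U_Y(B)$ has mean $h$, is at most $p(h)$, and vanishes unless $Y<r+h$. This gives the upper bound in (v) and, by the Cauchy–Schwarz inequality, the lower bound. □

To express $w_h$ through $\varphi$, put, for $T>0$,
$$\lambda_T=\frac{K(T)}T,\qquad J_T(h)=\int_0^{1/h}\frac{\lambda_T\,d\xi}{\lambda_T^2+\xi^2|\varphi(\xi)|^2}.$$
We also use the finite measure $U^\lambda(B)=E\int_0^\infty e^{-\lambda t}1\{S_t\in B\}\,dt$, whose Fourier transform is $1/(\lambda+\Phi(i\xi))$.

LEMMA 5. *Assume Condition 1. Let $0<h\le T$, $\lambda=\lambda_T$, $u(z)=h^{-1}U^\lambda[z,z+h)$ and $V=\|u\|_2^2$. Then*
$$cJ_T(h)\le\lambda V\le CJ_T(h),\qquad\frac1T\int_0^Tw_h(r/4)\,dr\le CJ_T(h).$$

PROOF. By (8), $|\lambda+\Phi(i\xi)|^2$ lies between $\lambda^2+\xi^2|\varphi(\xi)|^2$ and twice this quantity. The Fourier transform of $u$ satisfies
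$$|\hat u(\xi)|=\frac{|\sin(\xi h/2)|}{|\xi h/2|\,|\lambda+\Phi(i\xi)|}.\tag{9}$$
Plancherel's identity gives $\lambda V\ge cJ_T(h)$.

For the reverse inequality, let $e_h$ be the Fejér density with Fourier transform $(1-h|\xi|)_+$. It is at least $c/h$ on $[-h,h]$. Since $U^\lambda$ is a positive measure, $0\le u\le CU^\lambda*e_h$. Plancherel's identity now gives $\lambda V\le CJ_T(h)$.

Let $U'$ be the restriction of $U$ to $[0,2T)$. The identity $U=U^\lambda+\lambda U^\lambda*U$ yields $U'\le U^\lambda*(\delta_0+\lambda U')$. By Lemma 4(ii), $\lambda U'$ has mass at most $3$. Fubini's theorem and Young's inequality give
$$\int_0^Tw_h(r)\,dr\le\frac{K(2T)}{h^2}\int\big(U'[z,z+h)\big)^2dz\le32K(T)V.$$
Since $\int_0^Tw_h(r/4)\,dr\le4\int_0^Tw_h(r)\,dr$, the last assertion follows. □

The following sufficient condition is due to Shea and Wainger (1975). We include its short proof.

LEMMA 6. *If $k$ satisfies Condition 1 and is convex on $(0,\infty)$, then Condition 2 holds with an absolute constant $\gamma$.*

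PROOF. Such a $k$ is an integral of the functions $(b-x)_+$ with respect to a positive measure in $b$. With $v=b\xi$,
$$\int_0^b(b-x)(\cos\xi x+\sin\xi x)\,dx=\frac{1-\cos v+v-\sin v}{\xi^2}\ge\frac{c\min(v,v^2)}{\xi^2}\ge c\int_0^{1/\xi}(b-x)_+\,dx.$$
Integration over $b$ gives $\operatorname{Re}\varphi(\xi)+\operatorname{Im}\varphi(\xi)\ge cK(1/\xi)$. □

**4. Minimax results.** The first theorem concerns arbitrary kernels. The other three concern the explicit estimator $\tilde F_n$.

THEOREM 1. *Let $k$ be any density on $\mathbb R$, let $n\ge1$, and let $\Omega$ be a nested set of moduli. There is an estimator of the form (4), depending only on $k$, $n$ and $\Omega$, such that*
$$R(\hat F_n(0),A\omega)\le7200\,A\,R_n(\omega)\qquad\text{for all }\omega\in\Omega,\ A\ge1.\tag{10}$$
*In particular, the estimator for $\Omega=\{t^\alpha:0<\alpha\le1\}$ satisfies*
$$R(\hat F_n(0),Lt^\alpha)\le C\max(L,1/L)\,R_n(Lt^\alpha)\qquad\text{for all }0<\alpha\le1,\ L>0.\tag{11}$$

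PROOF. Let
$$\Omega_j=\{\omega\in\Omega:\ 360R_n(\omega)\le2^{-j}\},\qquad I=\{j\ge-8:\ \Omega_j\ne\emptyset\}.$$
Since $R_n(\omega)\le1/2$, we have $\Omega_{-8}=\Omega$. Lemma 1, applied to two distant point masses on opposite sides of zero, gives $R_n(\omega)\ge1/(4+32n)$. Hence $I$ is finite. For $j\in I$, take $p_j^\pm$ from Lemma 3, applied to $\Omega_j$ and $r=2^{-j}$.

Fix $\omega\in\Omega$ and $F\in\mathcal F(A\omega)$, and write $\theta=F(0)$. Let $j$ be the largest index with $\omega\in\Omega_j$, so that $2^{-j}<720R_n(\omega)$. By (6) and (7), the variables
$$\eta_i=2^i(M_i^--\theta)_+,\qquad\zeta=2^j(M_j^+-\theta)_+$$
satisfy $\|\eta_i\|\le\sqrt2$ for all $i\in I$, and $\|\zeta\|\le A+\sqrt2$. Using this $j$ in the minimum in (4), we find
$$\hat F_n(0)-\theta\le\max_{i\in I}\frac{2^i\eta_i+2^j\zeta}{4^i+4^j}\le2^{-j}\Big(\zeta+\sum_{i\in I}2^{-|i-j|}\eta_i\Big).$$
Thus $\|(\hat F_n(0)-\theta)_+\|\le(A+4\sqrt2)2^{-j}\le7A2^{-j}$. Using $j$ in the maximum in (4) gives the same bound for the negative part. Hence $\|\hat F_n(0)-\theta\|\le10A2^{-j}$, which proves (10).

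For $L\ge1$, (11) follows from (10) with $A=L$, because $R_n(t^\alpha)\le R_n(Lt^\alpha)$. For $L<1$, the left side of (11) is at most $CR_n(t^\alpha)$. Applying (10) to the one-element family $\{Lt^\alpha\}$ with $A=1/L$ gives $R_n(t^\alpha)\le CL^{-1}R_n(Lt^\alpha)$. □

REMARK 1. Fix $\omega$, $r=360R_n(\omega)$ and $0<\delta<1$. By Lemma 3, the interval
$$[M^--r\log(2/\delta),\ M^++r\log(2/\delta)]$$
covers $F(0)$ with probability at least $1-\delta$ for *every* $F$. On $\mathcal F(\omega)$ its expected length is at most $C\log(2/\delta)R_n(\omega)$. Thus, whatever the kernel, an interval of this length needs no assumption on $F$ for its validity.

For a real number $\theta$, let $d_h(\theta,F)$ be its distance to the interval $[F(-h),F(h)]$.

THEOREM 2. *Under Condition 1, for every $F$ on $\mathbb R$, every $h>0$ and every $n\ge1$,*
$$E\,d_h(\tilde F_n(0),F)^2\le\frac Cn\int w_h(|y|/4)\,dF(y)\le\frac{2C}{nK(h)}.\tag{12}$$
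*Conversely, every estimator $\hat\theta$ satisfies*
$$\sup_FE\,d_h(\hat\theta,F)^2\ge c\min\Big(1,\frac1{nK(h)}\Big).$$

PROOF. The usual max–min bounds for the slope of the convex minorant of a lower semicontinuous function give
$$\inf_{v\ge0}\frac{H_n(v)-H_n(-h)}{v+h}\le\tilde F_n(0)\le\sup_{u\le0}\frac{H_n(h)-H_n(u)}{h-u}.$$
By monotonicity of $F$, it follows that $d_h(\tilde F_n(0),F)\le2\Xi$, where
$$\Xi=\sup_{t\in\mathbb R}\frac{|H_n(t)-H_n(0)-\int_0^tF(x)\,dx|}{h\vee|t|}.$$
The Appendix shows that
$$E\Xi^2\le\frac Cn\int w_h(|y|/4)\,dF(y).\tag{13}$$
Together with Lemma 4(v), this proves (12).

For the converse, let $F_1$ and $F_2$ put masses $\frac12\pm a$ at $-2h$ and the remaining mass at $2h$. Both are constant on $[-h,h]$, and
$$D\le4a^2\int|k(z+2h)-k(z-2h)|\,dz=8a^2K(4h)\le32a^2K(h).$$
Apply (5) with $a=\min\{1/2,(128nK(h))^{-1/2}\}$. □

The remaining lower bounds use one common estimate. For a Lipschitz function $\Delta$, Fubini's theorem gives
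$$k*\Delta'(z)=\int\big(\Delta(z)-\Delta(z-y)\big)\,\Pi(dy).\tag{14}$$
Let $F_T$ be the uniform distribution function on $[-2T,2T]$, and let $g_T=k*dF_T$. Put
$$\chi_T(x)=(1-|x|/T)_+,\qquad\mathcal E_T(\Delta)=\|k*\Delta'\|_2^2+\lambda_T^2\|\Delta\|_2^2.$$

LEMMA 7. *Under Condition 1, if $\Delta$ is Lipschitz and vanishes outside $[-T,T]$, then*
$$\int\frac{(k*\Delta')^2}{g_T}\le\frac4{\lambda_T}\,\mathcal E_T(\Delta).$$

PROOF. The numerator vanishes for $z<-T$, and $g_T\ge\lambda_T/4$ on $[-T,2T]$. For $z>2T$ we have $g_T(z)\ge k(z-T)/4$. For such $z$, (14) and the Cauchy–Schwarz inequality give
$$(k*\Delta')(z)^2\le k(z-T)\int_{(T,\infty)}\Delta(z-y)^2\,\Pi(dy).$$
This range therefore contributes at most $4k(T)\|\Delta\|_2^2\le4\lambda_T\|\Delta\|_2^2$. □

THEOREM 3. *Assume Condition 1, and let $L>0$ and $n\ge1$. Let $h_n$ be the unique solution of $nL^2h^2=J_{1/L}(h)$. Then*
$$c\min(1,Lh_n)\le R_n(Lt)\le R(\tilde F_n(0),Lt)\le C\min(1,Lh_n).$$
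*The lower bound remains valid if $F$ is also required to have a density bounded by $L/2$ and supported in $[-2/L,2/L]$.*

PROOF. Write $T=1/L$. If $F\in\mathcal F(Lt)$, then $|X|$ is stochastically larger than a uniform variable on $[0,T]$. Since $w_h$ is nonincreasing, Theorem 2 and Lemma 5 give
$$\|\tilde F_n(0)-F(0)\|\le Lh+C\sqrt{J_T(h)/n},\qquad 0<h\le T.$$
If $h_n\le T$, take $h=h_n$. Otherwise use $0\le\tilde F_n\le1$. This proves the upper bound.

For the lower bound put $h=h_n\wedge T$, so that $nL^2h^2\le J_T(h)$. Let $\lambda$, $u$ and $V$ be as in Lemma 5, and define
$$q(x)=\int u(z+x)u(z)\,dz.$$
Then $0\le q\le q(0)=V$.

We can also write $q=\nu*\tau$, where $\tau=\chi_h/h$ and $\nu$ is the convolution of $U^\lambda$ with its reflection. Since $\nu$ is a positive measure and
$$|\tau'|\le h^{-1}\{\tau(\cdot-h)+\tau+\tau(\cdot+h)\}\quad\text{a.e.},$$
we have $|q'|\le3V/h$.

Further, $\hat q=|\hat u|^2$. By (8) and (9), $(\lambda^2+|\Phi(i\xi)|^2)|\hat q|^2\le|\hat u|^2$. Hence $\mathcal E_T(q)\le V$. By (14),
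$$k*(\chi_Tq)'(z)=\chi_T(z)\,k*q'(z)+\int\big(\chi_T(z)-\chi_T(z-y)\big)q(z-y)\,\Pi(dy).$$
The last term has $L^2$ norm at most $\|q\|_2\int\min(1,y/T)\,\Pi(dy)=\lambda\|q\|_2$. Consequently $\mathcal E_T(\chi_Tq)\le3V$.

For $0<\varepsilon\le1/16$, put $\Delta=\varepsilon LhV^{-1}\chi_Tq$. Then $\Delta(0)=\varepsilon Lh$ and $|\Delta'|\le4\varepsilon L\le L/4$. Thus $F_T$ and $F_T+\Delta$ are distribution functions with densities at most $L/2$, supported in $[-2T,2T]$. Both belong to $\mathcal F(Lt)$. By Lemmas 7 and 5, their divergence satisfies
$$D\le\frac{12\varepsilon^2L^2h^2}{\lambda V}\le\frac{C\varepsilon^2}n.$$
Choose $\varepsilon$ to be a sufficiently small absolute constant and apply (5). □

COROLLARY 1. *Fix $L>0$ and a kernel satisfying Condition 1. Let $\rho_n$ denote either $R_n(Lt)$ or $R(\tilde F_n(0),Lt)$, and let $n\to\infty$.*

(i) *If $k$ is bounded, then $\rho_n\asymp n^{-1/3}$. Otherwise $\rho_n=o(n^{-1/3})$.*

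(ii) *$\rho_n=O(n^{-1/2})$ if and only if $\int_0^\infty(1+\xi^2|\varphi(\xi)|^2)^{-1}d\xi<\infty$.*

(iii) *If $k(x)\asymp x^{\beta-1}$ as $x\downarrow0$, with $0<\beta<1$, then $\rho_n$ is of order $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/(2\beta+1)}$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.*

PROOF. Theorem 2 gives $\rho_n\le Lh+C(nK(h))^{-1/2}$. Since $K(h)/h\to k(0+)$ as $h\downarrow0$, the upper bounds in (i) follow by taking $h=\varepsilon n^{-1/3}$. If $k$ is bounded, then $|\Phi(i\xi)|\le2k(0+)$. Hence $hJ_{1/L}(h)$ is bounded away from zero, which gives the lower bound.

For (ii), note that $h_n\to0$ and $\sqrt n\,Lh_n=J_{1/L}(h_n)^{1/2}$.

For (iii), fix a small $\varepsilon>0$ and use
$$(1-\cos\varepsilon)\{k(\varepsilon/\xi)-k(1/\xi)\}\le|\Phi(i\xi)|\le2\xi K(1/\xi).$$
This shows that $\xi|\varphi(\xi)|\asymp\xi^{1-\beta}$ as $\xi\to\infty$. The rates now follow from Theorem 3. □

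We finally consider a general modulus. Replacing $\omega$ by $\omega\wedge1$ does not change $\mathcal F(\omega)$, so assume $\omega\le1$. Then $\omega$ is a concave distribution function, and hence
$$\omega(t)=\int\min(1,t/T)\,m(dT)$$
for a probability measure $m$ on $(0,\infty)$ with bounded support. Define
$$W_T(h)=\lambda_T\int_{h/2}^T\frac{ds}{K(s)^2}\quad(T\ge h),\qquad W(h)=\int W_{T\vee h}(h)\,m(dT).$$
The function $W$ is continuous, and $W_T(h)\ge1/(2K(T))\ge1/2$. Put $a_n=\omega(h)$, where $h$ is any solution of $n\omega(h)^2=W(h)$. Put $a_n=1$ if there is no solution.

THEOREM 4. *Under Condition 2, for every modulus $\omega$ and every $n\ge1$,*
$$ca_n\le R_n(\omega)\le R(\tilde F_n(0),\omega)\le C\gamma^{-1}a_n.$$
*In particular, if $k$ satisfies Condition 1 and is convex on $(0,\infty)$, then $R(\tilde F_n(0),\omega)\le CR_n(\omega)$ for all $\omega$ and $n$.*

PROOF. We show that, for every $h>0$,
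$$c\min\{\omega(h),\sqrt{W(h)/n}\}\le R_n(\omega)\le R(\tilde F_n(0),\omega)\le\omega(h)+C\gamma^{-1}\sqrt{W(h)/n}.\tag{15}$$
This proves the theorem when the equation for $h$ has a solution. Otherwise $n\omega(h)^2<W(h)$ for all $h$. We then use the lower bound at an $h$ with $\omega(h)=1$, together with $0\le\tilde F_n\le1$. The last assertion follows from Lemma 6.

For $F\in\mathcal F(\omega)$, monotonicity of $w_h$ gives
$$\int w_h(|y|/4)\,dF(y)\le\int\frac1T\int_0^Tw_h(r/4)\,dr\,m(dT).$$
For $T<h$, the inner average is at most $2/K(h)\le4W_h(h)$. For $T\ge h$, it is at most $CJ_T(h)$ by Lemma 5. Splitting the integral $J_T(h)$ at $1/T$ and using Condition 2, we get
$$J_T(h)\le\frac1{K(T)}+\frac{\lambda_T}{\gamma^2}\int_h^T\frac{ds}{K(s)^2}\le\frac3{\gamma^2}W_T(h).$$
Theorem 2 now gives the upper bound in (15).

For the lower bound, let $T\ge h$ and put
$$\Delta_T=\lambda_T\int_{h/2}^T\frac{\chi_s}{K(s)^2}\,ds.$$
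This function is symmetric and unimodal, with $\Delta_T(0)=W_T(h)$ and $|\Delta_T'|\le2W_T(h)/h$. We have $|\hat\chi_s(\xi)|\le s\min\{1,4/(s\xi)^2\}$, and $\lambda_T\le K(s)/s$ for $s\le T$. Hence (8) yields
$$\big(\lambda_T+|\Phi(i\xi)|\big)|\hat\Delta_T(\xi)|\le C\lambda_T\int_{h/2}^T\min\Big(1,\frac1{s|\xi|}\Big)\frac{ds}{K(s)}.$$
Apply Plancherel's identity and substitute $x=1/|\xi|$. By Hardy's inequality, the integral operator with kernel $1/(x\vee s)$ is bounded on $L^2(0,\infty)$. Therefore
$$\mathcal E_T(\Delta_T)\le C\lambda_T^2\int_0^\infty\Big(\int_{h/2}^T\frac{ds}{(x\vee s)K(s)}\Big)^2dx\le C\lambda_TW_T(h).$$
By Lemma 7, $\int(k*\Delta_T')^2/g_T\le CW_T(h)$.

Now define
$$\Delta=\int\Delta_{T\vee h}\,m(dT),\qquad F_0=\int F_{T\vee h}\,m(dT),\qquad g_0=k*dF_0.$$
Then $F_0\in\mathcal F(\omega)$ and $\Delta(0)=W(h)$. The Cauchy–Schwarz inequality in $m$ gives $\int(k*\Delta')^2/g_0\le CW(h)$.

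The positive and negative parts of $\Delta'/W(h)$ are probability densities bounded by $2/h$, living on opposite half lines. Let $Q_1,Q_2$ be their distribution functions, and put
$$F_i=(1-a)F_0+aQ_i,\qquad a=\tfrac12\min\{\omega(h),\sqrt{W(h)/n}\}.$$
Since $a\min(1,2t/h)\le\omega(h)\min(1,t/h)\le\omega(t)$, both $F_1$ and $F_2$ belong to $\mathcal F(2\omega)$. Moreover, $F_1-F_2=a\Delta/W(h)$ and $g_1+g_2\ge g_0$. Thus $F_1(0)-F_2(0)=a$ and $D\le Ca^2/W(h)\le C/n$. Lemma 1 gives $a\le CR_n(\omega)$, which completes the proof of (15). □

REMARK 2. Gamma densities with shape $0<\beta\le1$ are convex. For $\omega(t)=t^\alpha\wedge1$, the measure $m$ has density $\alpha(1-\alpha)T^{\alpha-1}$ on $(0,1)$ and mass $\alpha$ at $1$. Suppose that the minimum $e$ of $0$, $1-2\beta$ and $\alpha-\beta$ is attained only once. Direct integration then gives $W(h)\asymp h^e$ as $h\downarrow0$. In the three cases the minimax rate, which $\tilde F_n$ attains, is
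$$n^{-1/2},\qquad n^{-\alpha/(2\alpha+2\beta-1)},\qquad n^{-\alpha/(\alpha+\beta)},$$
respectively. The third regime occurs when $\alpha<\min(\beta,1-\beta)$. There the density of the observations can be unbounded at $x_0$.

**5. Discussion.** Theorem 3 gives a finite sample form of the efficiency "up to a universal constant" suggested by van Es, Jongbloed and van Zuijlen (1998), and shows that it holds for every decreasing kernel. The cube root rate is the slowest that such a kernel can produce on a Lipschitz class. Theorem 2 shows that, for these kernels, neither the localization to a bounded interval nor the finite left endpoint of $F$ used in that paper is needed.

These are statements about maximal risks. They are consistent with the observation made there that, in uniform deconvolution, another estimator has a smaller asymptotic variance at a fixed $F$. We have made no attempt to optimize the constants.

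The generality of Theorem 1 has a price. The functions $p_j^\pm$ solve a convex problem and are not explicit, and we do not claim that $\hat F_n(x_0)$ is monotone in $x_0$. The theorem also requires a nested family. Theorem 4 removes this requirement under Condition 2. We do not know whether, for an arbitrary kernel, one estimator can be minimax up to an absolute constant for all moduli at once. Under Condition 1 alone, we do not claim that $\tilde F_n$ is minimax for Hölder exponents below one.

## APPENDIX

We prove (13). The *3-variation* of a function $f$ on an interval is the supremum of $(\sum_i|f(t_i)-f(t_{i-1})|^3)^{1/3}$ over finite increasing sequences in that interval. It is a seminorm, and it is subadditive over adjacent intervals.

Fix one of the two families $I_t=[0,t)$ or $I_t=[-t,0)$, $t\ge0$. For a measure $\mu$ and $b>0$, let $v_b(\mu)$ be the 3-variation on $[0,\infty)$ of
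$$t\mapsto\frac{\mu(I_t)}{b\vee t}.$$
These functions are one-sidedly continuous, so all suprema below can be taken over countable sets. Note that $v_b(\mu)\le2\mu(\mathbb R)/b$.

*Step 1: reduction to one observation.* Put $f_t(z)=U_z(I_t)/(h\vee t)$ and $v(z)=v_h(U_z)$. Since $f_0=0$, the function $v$ is an envelope for the class $\{f_t\}$. Step 3 shows that $Ev(Z)^2<\infty$, so we may restrict attention to points with $0<v(z)<\infty$.

Let $v(z,t)$ be the 3-variation of $s\mapsto f_s(z)$ on $[0,t]$. For a finitely supported probability measure $Q$, define
$$\kappa(t)=\int\frac{v(z,t)^3}{v(z)}\,dQ(z)\Big/\int v^2\,dQ.$$
This function is nondecreasing with values in $[0,1]$. For $s<t$ we have $|f_t(z)-f_s(z)|^3\le v(z,t)^3-v(z,s)^3$. Jensen's inequality for the probability measure proportional to $v^2\,dQ$ gives
$$\|f_t-f_s\|_{L^2(Q)}\le\|v\|_{L^2(Q)}\big(\kappa(t)-\kappa(s)\big)^{1/3}.$$
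The class can therefore be covered by $1+\varepsilon^{-3}$ balls of radius $\varepsilon\|v\|_{L^2(Q)}$, uniformly in $Q$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the supremum of an empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. It yields
$$E\sup_t\Big|\frac1n\sum_{i=1}^nf_t(Z_i)-Ef_t(Z)\Big|^2\le\frac CnEv(Z)^2.$$
In view of (2), it remains to prove, for both families $I_t$ and every $y\in\mathbb R$, that
$$Ev_h(U_{y+Y})^2\le Cw_h(|y|/4).\tag{16}$$

*Step 2: stationary measures.* Suppose that $\mu$ is a random measure for which $\xi_j=\mu(I_{jb}\setminus I_{(j-1)b})$, $j\ge1$, is a stationary sequence. We claim that
$$\|v_b(\mu)\|\le C\|\xi_1\|/b.\tag{17}$$

We use the variational ergodic theorem of Bourgain (1989); see also Jones, Kaufman, Rosenblatt and Wierdl (1998). It states that, for a stationary sequence, the 3-variation of $j\mapsto(\xi_1+\dots+\xi_j)/j$ has $L^2$ norm at most $C\|\xi_1\|$. This controls the step function that agrees with $\mu(I_t)/(b\vee t)$ at the multiples of $b$.

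The remainder vanishes at those multiples. Its 3-variation is therefore at most $C(\sum_jd_j^2)^{1/2}$, where $d_j$ is the total variation of $\mu(I_t)/(b\vee t)$ on $[(j-1)b,jb]$. We have $d_1=\xi_1/b$ and, for $j\ge2$,
$$d_j\le\frac1{(j-1)b}\Big(\xi_j+\frac{\xi_1+\dots+\xi_j}j\Big).$$
Thus $\sum_jEd_j^2\le CE\xi_1^2/b^2$, which proves (17).

*Step 3: proof of (16).* Put $b=h\vee(|y|/4)$ and $\Lambda^*=\Lambda_{-4b}$. By Lemma 4(iii), $\Lambda_y$ is distributed as the restriction of $\Lambda^*$ to $[y,\infty)$.

On the negative half line, this restriction has mass at most $\Lambda^*[-4b,4b)$. On the positive half line, it differs from the stationary measure $\Lambda^*$ by a measure of at most that mass. Jensen's inequality, (17) and Lemma 4(iv) and (v) therefore give
$$Ev_b(U_{y+Y})^2\le Ev_b(\Lambda_y)^2\le\frac C{K(b)}\le2Cw_h(|y|/4).\tag{18}$$
For the last step we used $K(|y|/4+h)\le K(2b)\le2K(b)$. If $|y|\le4h$, then $b=h$ and (18) is (16).

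Let $|y|>4h$. Then (18) controls the variation of $t\mapsto U_{y+Y}(I_t)/(h\vee t)$ on $[b,\infty)$. Write $v^*(\mu)$ for the 3-variation of $\mu(I_t)/(h\vee t)$ on $[0,b]$. It depends only on the restriction of $\mu$ to $[-b,b)$. If $y>0$, then $v^*(U_{y+Y})=0$.

There remains the case $y=-4b$. Apply Lemma 4(iii) at an independent level $\Theta$, uniform on $[-3b,-2b]$. By Jensen's inequality,
$$Ev^*(U_{y+Y})^2\le Ev^*(U_{\Theta+Y'})^2,$$
where $Y'\sim k$ is independent of $\Theta$.

Extend the restriction of $U_{Y'}$ to $[b,4b)$ periodically to $\mathbb R$. Translate it by an independent variable $\Theta'$, uniform on $[-3b,0]$, and call the result $\mu$. This random measure is stationary. On the event $\{\Theta'\le-2b\}$, which has probability $1/3$, it agrees with $U_{\Theta'+Y'}$ on $[-b,b)$. Hence, by (17),
$$Ev^*(U_{\Theta+Y'})^2\le3Ev_h(\mu)^2\le Ch^{-2}E\big(\mu[0,h)\big)^2.$$

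Given $\Theta'$, the variable $\mu[0,h)$ is the $U_{Y'}$-mass of at most two intervals. Each is contained in some $[r,r+h)$ with $r\ge b$. Since $w_h$ is nonincreasing, $E(\mu[0,h))^2\le4h^2w_h(b)$. This proves (16), and hence (13). □
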